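# Sharp Convergence Rates of Function-Space MCMC for Bayesian Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pezzetti, Favaro and Peluchetti proved that the preconditioned Crank–Nicolson (pCN) sampler for a reparametrised Bayesian neural network accepts with probability tending to one as the width grows. They suggested that this should lead to width-independent geometric convergence. We determine how much of that conclusion is true. Consider $n$ distinct inputs, $L$ hidden layers of width $d\ge n$, an activation such as ReLU or GELU, and any stepsize in $(0,1)$. After $t$ steps, the worst total variation error over warm starts is
$$\exp\big(-\Theta(\min\{t,\ d^{1-\alpha}t^{\alpha}\})\big),\qquad \alpha=\frac{2}{2+n(L-1)},$$
uniformly in the width. At fixed width, the same exponent $\alpha$ holds from every starting point of a deep network. Thus, with two or more hidden layers, the sampler is not geometrically ergodic, however wide the network is. With one hidden layer we compute the infinite-width limit of the spectral gap. It is positive, but can be exponentially smaller in $n$ than the gap of the chain that always accepts.

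## 1 Introduction

Bayesian Neural Networks (BNNs) express uncertainty through a posterior distribution on their weights, and Markov chain Monte Carlo (MCMC) is the standard way to explore it without asymptotic bias. Large width simplifies this posterior. Hron et al. (2022) found a reparametrisation of the readout layer under which it approaches the Gaussian prior in KL-divergence. Pezzetti et al. (2025) combined the reparametrisation with the pCN algorithm (Cotter et al., 2013), whose proposal preserves the prior, and showed that the acceptance probability tends to one at every depth and stepsize. As a next step, they proposed to apply the theory of Hairer et al. (2014), arguing that their theorem supplies its main hypothesis. That theory yields a dimension-independent spectral gap, and hence geometric convergence.

The available results do not decide whether such a gap exists. Hairer et al. (2014) need a lower bound on acceptance throughout the tails, whereas the limit above holds in probability. Kim and Rao (2026) obtain a gap for pCN with quasiconvex potentials. Tiwary et al. (2026) prove width-uniform Poincaré inequalities for deep BNN posteriors, but for Langevin dynamics and bounded activations. Durmus et al. (2016) give subgeometric upper bounds for pCN. On the negative side, pCN can fail to be geometrically ergodic on heavy-tailed targets (Beskos and Kamatani, 2022), and can be slow from cold starts in high-dimensional regression (Bandeira et al., 2022). Neither obstruction applies here, since the posterior has a bounded density with respect to the prior and that density tends to one.

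### 1.1 Our contributions

We prove upper and lower bounds on the convergence of the sampler that match, up to constants in the exponent, jointly in time and width (Theorem 2.1). For a deep network, convergence is geometric for a number of steps proportional to the width, and stretched-exponential afterwards. The spectral gap is zero. The lower bound comes from an explicit set of weights on which some neurons are switched off, and from which nearly every proposal switches them on.

The slow rate holds from every initial point (Theorem 2.2), and survives the removal of the biases that the first construction uses (Theorem 2.3). For one hidden layer, the suggested width-independent gap does exist, and we give a variational formula for its limit (Theorem 3.1).

That states of small acceptance probability obstruct geometric ergodicity is due to Roberts and Tweedie (1996); see Brown and Jones (2022) for quantitative versions. Our work is to show that the BNN posterior has such states, to find the exact trade-off between their probability and their holding time, and to show that they determine the rate. Other tools are credited where they are used.

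### 1.2 Organization of the paper

Section 2 introduces the sampler and states the rates. Section 3 treats one hidden layer, and Section 4 discusses consequences and limitations. Complete proofs are in Appendix A.

## 2 Method

### 2.1 Notations and preliminaries

Let $X\in\mathbb R^{n\times m}$ have distinct rows $x_1,\dots,x_n$, and let $y\in\mathbb R^n$. The network has $L$ hidden layers of width $d$ and a scalar output:
$$f^{(1)}=\frac{\sigma_W^{(1)}}{\sqrt m}XW^{(1)}+\sigma_b^{(1)}\mathbf 1b^{(1)},\qquad f^{(l)}=\frac{\sigma_W^{(l)}}{\sqrt d}\psi(f^{(l-1)})W^{(l)}+\sigma_b^{(l)}\mathbf 1b^{(l)},$$
for $2\le l\le L+1$. The biases are row vectors and all scales are positive. Weights and biases have independent standard Gaussian priors, and $y\sim\mathcal N(f^{(L+1)},\sigma^2I)$ with $\sigma>0$. We assume that $\psi$ is continuous and that
$$\kappa:=\sup_z|\psi(z)-z_+|<\infty,\qquad z_+=\max\{z,0\}.$$
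This covers ReLU, GELU, SiLU, ELU and softplus.

Put $H_l=\psi(f^{(l)})/\sqrt d$, $\tau=\sigma_W^{(L+1)}$ and $K_0=\sigma^2I+(\sigma_b^{(L+1)})^2\mathbf 1\mathbf 1^\top$. Given the hidden layers, $y$ is centred Gaussian with covariance $K=K_0+\tau^2H_LH_L^\top$. The reparametrisation of Hron et al. (2022) makes the readout parameters standard Gaussian and independent of the hidden layers under the posterior. With $\gamma=\mathcal N(0,I_D)$, the target is therefore
$$\pi(d\theta)=Z^{-1}\Lambda(\theta)\gamma(d\theta),\qquad \Lambda=F(K),\qquad F(K)=\det(K)^{-1/2}e^{-y^\top K^{-1}y/2}.$$
The vector $\theta$ may include the reparametrised readout, on which $\Lambda$ does not depend, or omit it. These are the full and marginal samplers of Pezzetti et al. (2025, Theorems 2.1 and 3.1). All our results hold for both.

### 2.2 Convergence of function-space MCMC

Fix a stepsize $\beta\in(0,1)$ and let $\rho=\sqrt{1-\beta^2}$. From $\theta$, pCN proposes
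$$\theta'=\rho\theta+\beta\xi,\qquad \xi\sim\gamma,$$
and accepts with probability $\min\{1,\Lambda(\theta')/\Lambda(\theta)\}$. Let $a(\theta)$ be the mean of this probability over $\xi$, and let $P$ be the transition kernel. Define
$$\Delta_d(t)=\sup_{\nu\le2\pi}\|\nu P^t-\pi\|_{\rm TV},\qquad q=n(L-1),\qquad \alpha=\frac2{2+q},$$
where $\nu$ ranges over probability measures.

**Theorem 2.1.** *Let $L\ge1$ and $\varphi_d(t)=\min\{t,d^{1-\alpha}t^\alpha\}$. There are constants $c,C>0$, independent of $d$ and $t$, such that for all $d\ge n$ and $t\ge1$,*
$$c\,e^{-C\varphi_d(t)}\le\Delta_d(t)\le C\,e^{-c\varphi_d(t)}.$$
*The $L^2(\pi)$ spectral gap of $P$ is bounded away from zero uniformly in $d$ if $L=1$, and is zero for every $d\ge n$ if $L\ge2$.*

Consequently, the number of steps needed to reach a small error $\varepsilon$ is, uniformly in the width, of order
$$\log(1/\varepsilon)\Big(1+\frac{\log(1/\varepsilon)}{d}\Big)^{n(L-1)/2}.$$

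We outline the mechanism here and give the proof in Appendices A.1 and A.2. A pre-activation in the second layer is a product of two layers of weights plus a bias. The proposal contracts the product by $\rho^2$ but the bias only by $\rho$, so it can switch on a neuron that was off. If the normalised weights have size $s$, the top-layer features can then grow from order one to order $s^{L-1}$ in all $n$ directions. This reduces $\Lambda$ by a factor $s^q$, and the chain waits about $s^q$ steps before moving. Such weights have probability $e^{-\Theta(ds^2)}$, and no weights of that size hold the chain for longer. Minimising $ds^2+ts^{-q}$ over $s$ gives $d^{1-\alpha}t^\alpha$.

A warm start may place extra mass directly on these rare weights, so one might hope to avoid them by a good initialisation. No choice of initial point improves the exponent.

**Theorem 2.2.** *Let $L\ge2$ and $d\ge n$. For every $\theta_0\in\mathbb R^D$ there are $c,C>0$, which may depend on $d$ and $\theta_0$, such that for all $t\ge1$,*
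$$c\,e^{-Ct^\alpha}\le\|P^t(\theta_0,\cdot)-\pi\|_{\rm TV}\le C\,e^{-ct^\alpha}.$$

The difficulty is that the relevant weights have holding time $s^q=t^{1-\alpha}$, which is much smaller than $t$. They are nearly in equilibrium at time $t$, and one must rule out cancellation of the remaining error. Brešar et al. (2025) obtain subgeometric lower bounds from drift conditions. We use instead a spectral form of the splitting of Nummelin (1978); see Appendix A.3.

Finally, suppose that $\psi$ is ReLU and that layers $2,\dots,L$ have no biases. Then the contraction $\theta\mapsto\rho\theta$ only rescales the features. The noise in the proposal nevertheless produces the same exponent.

**Theorem 2.3.** *Theorem 2.2 remains true if $\psi(z)=z_+$ and $\sigma_b^{(l)}=0$ for $2\le l\le L$, provided that $d\ge2n^2(4L-3)$.*

The proof is in Appendix A.4.

## 3 One hidden layer

If every proposal were accepted, the spectral gap would be $1-\rho$. For $L=1$ it is natural to ask whether the gap of $P$ tends to this value.

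Under the prior, the pre-activations of one neuron have covariance
$$G=(\sigma_W^{(1)})^2XX^\top/m+(\sigma_b^{(1)})^2\mathbf 1\mathbf 1^\top.$$
For a probability measure $\mu$ on the range of $G$, let $\mu_\beta$ be the law of $\rho z+\beta g$, with $z\sim\mu$ and $g\sim\mathcal N(0,G)$ independent. Define
$$\mathcal K(\mu)=K_0+\tau^2\!\int\psi(z)\psi(z)^\top\mu(dz),\qquad a_*=\inf_\mu\ \min\Big\{1,\frac{F(\mathcal K(\mu_\beta))}{F(\mathcal K(\mu))}\Big\},$$
where the infimum is over finitely supported $\mu$.

**Theorem 3.1.** *Let $L=1$. Then $a_*>0$ and*
$$\lim_{d\to\infty}\operatorname{Gap}(P)=\min\{1-\rho,\ a_*\}.$$
*Suppose also that $G\succeq\lambda I$ with $\lambda>0$, that $\psi(0)=0$, and that $\psi(z)-\psi(-z)=z$, as for ReLU, GELU and SiLU. Then*
$$a_*\le e\Big(1+\frac{|y|^2}{\sigma^2}\Big)\Big(1+\frac{\tau^2\lambda\beta^2}{4\sigma^2}\Big)^{-(n-1)/2}.\tag{1}$$

See Appendix A.5 for the proof.

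Consider datasets of growing size and input dimension, with $|y|^2=O(n)$ and $\lambda$ bounded below. At a fixed stepsize, the limiting gap is exponentially small in $n$. At the best stepsize in $(0,1)$ it is $O(\log n/n)$: use $1-\rho\le\beta^2$ when $\beta^2\le C\log n/n$, and (1) otherwise.

For an example, take the values $n=256$, $\sigma=0.1$, $(\sigma_W^{(1)})^2=2$, $\tau=1$ and $\beta=0.2$ used by Pezzetti et al. (2025), with idealised data satisfying $XX^\top=mI$ and $|y_i|\le1$. Then $1-\rho\approx0.02$, while the limiting gap is below $10^{-55}$.

## 4 Discussion

The acceptance theorem of Pezzetti et al. (2025) can be strengthened to width-uniform geometric convergence down to an error $e^{-\Theta(d)}$. For deep networks it cannot be strengthened further. This is consistent with their experiments, because the weights that slow the chain have vanishing probability in wide networks. Those weights do, however, rule out every guarantee for deep networks that relies on a spectral gap.

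There is a simple qualitative remedy. At $\beta=1$, pCN is an independence sampler satisfying $P(\theta,\cdot)\ge(Z/\sup\Lambda)\pi$ (Mengersen and Tweedie, 1996). By (4) below, this constant is bounded away from zero uniformly in the width. Taking such a step with any fixed positive probability therefore restores width-uniform geometric convergence, although the rate may be poor for large $n$.

Theorems 2.1 and 2.2 use the likelihood only through the comparison (3). With $k$ outputs, the power of the determinant there becomes $-k/2$, and both theorems hold with $q=kn(L-1)$.

### 4.1 Future work

Our constants depend on the data, the depth and the stepsize, and we do not identify the leading constant in the stretched exponential. We also leave open unequal widths, widths smaller than $n$, and the Langevin version of pCN.

## Appendix A. Proofs and derivations

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the data, $L$, $\psi$, $\beta$, $\sigma$ and the scales. For matrices, $\|\cdot\|$ and $O(\cdot)$ refer to the Frobenius norm. Inner products of functions are in $L^2(\pi)$ unless indicated, and $h\otimes h$ is the operator $f\mapsto\langle h,f\rangle h$.

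### A.1 Bounds on the acceptance probability

Introduce the normalised parameters
$$U_1=\frac{\sigma_W^{(1)}W^{(1)}}{\sqrt{md}},\qquad U_l=\frac{\sigma_W^{(l)}W^{(l)}}{\sqrt d}\quad(l\ge2),\qquad v_l=\frac{\sigma_b^{(l)}b^{(l)}}{\sqrt d},$$
which are linear functions of $\theta$. With $H_0=X$, the assumption on $\psi$ gives
$$\|H_l-(H_{l-1}U_l+\mathbf 1v_l)_+\|\le\kappa\sqrt n.\tag{2}$$
Since $0\le y^\top K^{-1}y\le|y|^2/\sigma^2$ and $K_0$ is a fixed positive definite matrix,
$$c\det(I+H_LH_L^\top)^{-1/2}\le\Lambda\le C\det(I+H_LH_L^\top)^{-1/2}.\tag{3}$$

Define the seminorm $\|\theta\|_*=\max_{l\le L}\max\{\|U_l\|_{\rm op},|v_l|\}$, and put $S(\theta)=1+\|\theta\|_*$. By (2) and (3),
$$\|H_l\|\le CS^l,\qquad cS^{-nL}\le\Lambda\le C.$$
A standard Gaussian $i\times j$ matrix has expected operator norm at most $\sqrt i+\sqrt j$. Hence $\|\cdot\|_*$ has bounded mean under $\gamma$. It is also $C/\sqrt d$-Lipschitz. Gaussian concentration gives a constant $r_0\ge1$ for which the first of the following bounds holds, and the other two follow from it:
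$$\gamma(\|\xi\|_*>r)\le\tfrac12e^{-cdr^2}\quad(r\ge r_0),\qquad c\le Z\le C,\qquad \pi\le C\gamma.\tag{4}$$

**Lemma A.1.** *If $\|\xi\|_*\le r_0$, then $\Lambda(\rho\theta+\beta\xi)\ge cS(\theta)^{-q}\Lambda(\theta)$ for every $\theta$.*

*Proof.* Let primes denote evaluation at $\theta'=\rho\theta+\beta\xi$. Write $S=S(\theta)$ and note that $S(\theta')\le CS$. Put $E_l=H_l'-\rho^lH_l$, so that $E_0=0$. We have
$$\begin{aligned}&H_{l-1}'U_l'+\mathbf 1v_l'-\rho^l(H_{l-1}U_l+\mathbf 1v_l)\\&\qquad=\rho E_{l-1}U_l+\beta H_{l-1}'U_l(\xi)+(\rho-\rho^l)\mathbf 1v_l+\beta\mathbf 1v_l(\xi).\end{aligned}$$
The third term vanishes for $l=1$ and is $O(S)$ otherwise. The positive part is homogeneous and 1-Lipschitz, so (2) gives $\|E_l\|\le S\|E_{l-1}\|+CS^{l-1}$. By induction, $\|E_L\|\le CS^{L-1}$. Therefore
$$I+H_L'H_L'^\top\preceq I+2H_LH_L^\top+2E_LE_L^\top\preceq CS^{2(L-1)}(I+H_LH_L^\top).$$
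Take determinants and apply (3). ∎

The next lemma shows that this bound is attained on sets of the largest possible probability, up to the constant in the exponent.

**Lemma A.2.** *Let $L\ge2$. There is a constant $s_0$ such that, for all $d\ge n$ and $s\ge s_0$, some measurable set $A_s$ satisfies*
$$\pi(A_s)\ge e^{-Cds^2},\qquad \sup_{A_s}a\le Cs^{-q},\qquad \sup_{\theta\in A_s}|\theta|\le C_d\,s,$$
*where only $C_d$ depends on $d$.*

*Proof.* **The centre.** Choose $\omega\in\mathbb R^m$ that separates the inputs. Relabel them and choose thresholds so that
$$u_1<\omega^\top x_1<u_2<\dots<u_n<\omega^\top x_n.$$
The matrix $\Phi_{ij}=(\omega^\top x_i-u_j)_+$ is triangular and invertible. Let $J=\mathbf 1\mathbf 1^\top$, and let $T\in\mathbb R^{n\times n}$ have diagonal entries $-\rho^{-1/2}$ and off-diagonal entries $-2/\rho$. Then
$$T+J\ \text{ has negative entries},\qquad (\rho^2T+\rho J)_+=(\rho-\rho^{3/2})I.\tag{5}$$

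Define $\theta^\circ$ using only the first $n$ neurons of each layer, with all other parameters equal to zero:

- In layer 1, column $j$ of $U_1$ is $\sqrt s\,\omega$, and entry $j$ of $v_1$ is $-\sqrt s\,u_j$.
- In layer 2, the leading block of $U_2$ is $\sqrt s\,\Phi^{-1}T$, and the first $n$ entries of $v_2$ equal $s$.
- In layers $3,\dots,L$, the leading block of $U_l$ is $sI$, and the first $n$ entries of $v_l$ equal $-C_0s$. The constant $C_0$ is fixed below.

Then $|\theta^\circ|^2\le Cds^2$.

**The set.** Call a coordinate *pinned* if it lies in the first $n$ rows of $W^{(2)}$ or in the readout. There are at most $Cd$ pinned coordinates. Let $\Gamma$ consist of the vectors $\zeta$ whose pinned coordinates lie in $[-s^{-1/2},s^{-1/2}]$, and whose seminorm is at most $r_0$ once those coordinates are set to zero. Put $A_s=\theta^\circ+\Gamma$. The bound on $|\theta|$ is immediate.

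For $\zeta\in\Gamma$ we have $\|\zeta\|_*\le C$, and the first $n$ rows of $U_2(\zeta)$ are $O(s^{-1/2})$. Setting rows to zero does not increase an operator norm. Independence and (4) therefore give $\gamma(\Gamma)\ge\frac12(cs^{-1/2})^{Cd}$. Since $\Gamma$ is symmetric,
$$\gamma(A_s)=e^{-|\theta^\circ|^2/2}\int_\Gamma\cosh(\zeta^\top\theta^\circ)\,\gamma(d\zeta)\ge e^{-Cds^2}.\tag{6}$$

**The likelihood on the set.** Let $\theta=\theta^\circ+\zeta\in A_s$. By (2), $H_1=\sqrt s\,[\Phi,0]+E$ with $E=O(1)$. Using the pinned rows,
$$H_1U_2+\mathbf 1v_2=s[T+J,0]+EU_2(\theta^\circ)+O(1).$$
The middle term is $O(\sqrt s)$ and is supported on the first $n$ columns. By (5), the first two terms have an entrywise nonpositive sum for large $s$. Thus $\|H_2\|\le C$.

For $l\ge3$, the matrix $H_{l-1}U_l(\theta^\circ)+\mathbf 1v_l(\theta^\circ)$ is entrywise nonpositive whenever $\|H_{l-1}\|\le C_0$. In that case (2) gives
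$$\|H_l\|\le\|\zeta\|_*(\|H_{l-1}\|+\sqrt n)+\kappa\sqrt n.$$
Neither this recursion nor the bound on $H_2$ involves $C_0$. Choose $C_0$ larger than all the bounds they produce for $l\le L$. Then $\|H_L\|\le C$, so $\Lambda\ge c$ on $A_s$. With (4) and (6), this proves the bound on $\pi(A_s)$.

**The likelihood after a proposal.** Suppose that $\|\xi\|_*\le s^{1/4}$. Then $\|\theta'-\rho\theta^\circ\|_*\le Cs^{1/4}$, and (2) and (5) give
$$H_1'=\rho\sqrt s\,[\Phi,0]+O(s^{1/4}),\qquad H_2'=(\rho-\rho^{3/2})s[I,0]+O(s^{3/4}).$$
By induction, for $2\le l\le L$,
$$H_l'=\rho^{l-2}(\rho-\rho^{3/2})s^{l-1}[I,0]+O(s^{l-5/4}).$$
Indeed, in a layer $l\ge3$ the previous error is multiplied by at most $Cs$. The perturbation of the weights contributes $O(s^{l-7/4})$, and the bias contributes $O(s)$.

Hence all $n$ singular values of $H_L'$ exceed $cs^{L-1}$ for large $s$, and $\Lambda(\theta')\le Cs^{-q}$. By (4),
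$$a(\theta)\le Cs^{-q}+e^{-cd\sqrt s}\le Cs^{-q}.\qquad∎$$

### A.2 Proof of Theorem 2.1

Let $Q$ be the proposal operator on $L^2(\gamma)$. It acts as multiplication by $\rho^j$ on Hermite polynomials of degree $j$. Write $P=R+M$, where $R$ is multiplication by $1-a$ and $M$ describes accepted moves. With $f_u=f1_{\{\Lambda>u\}}$,
$$\langle f,Mf\rangle=Z^{-1}\int_0^{\sup\Lambda}\langle f_u,Qf_u\rangle_\gamma\,du\ge0.\tag{7}$$
Thus $0\preceq P\preceq I$, as in Rudolf and Ullrich (2013). The Dirichlet form is
$$\mathcal E(f)=\langle f,(I-P)f\rangle=\frac1{2Z}\iint(f(\theta)-f(\theta'))^2\min\{\Lambda(\theta),\Lambda(\theta')\}\,\gamma(d\theta)Q(\theta,d\theta').$$

**A weighted Poincaré inequality.** We combine a drift condition with a local inequality, following Bakry et al. (2008) and Taghvaei and Mehta (2022). The local step is the zero-extension argument of Rudolf and Sprungk (2018), also used by Kim and Rao (2026).

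The triangle inequality gives
$$S(\theta')-S(\theta)\le\|\xi\|_*-(1-\rho)(S(\theta)-1).\tag{8}$$
Let $B=\{S\le S_0\}$ for a large constant $S_0$, and take $\theta\notin B$. The event $\|\xi\|_*\le r_0$ has probability at least $1/2$. On it, (8) is at most $-(1-\rho)S/2$, and by Lemma A.1 the move is accepted with probability at least $cS^{-q}$. By (4), the positive part of (8) has mean at most $Ce^{-cS^2}$. For $S_0$ large, it follows that $PS-S\le-cS^{1-q}$ outside $B$. Everywhere, (8) gives $PS-S\le C$. Therefore
$$1-PS/S\ge cS^{-q}-C1_B.$$

Now integrate
$$2g(\theta)g(\theta')\le g(\theta)^2\frac{S(\theta')}{S(\theta)}+g(\theta')^2\frac{S(\theta)}{S(\theta')}$$
against the symmetric measure $\pi(d\theta)P(\theta,d\theta')$. This gives $\int g^2(1-PS/S)\,d\pi\le\mathcal E(g)$, and so
$$\int g^2S^{-q}d\pi\le C\mathcal E(g)+C\int_Bg^2d\pi.\tag{9}$$

By (4) and (8), we may take $S_0$ so large that $Q(\theta,B)\ge(1+\rho)/2$ on $B$. For bounded $f$, let $\bar f$ be its mean under $\gamma(\cdot\mid B)$, and put $g=f-\bar f$. Then $g1_B$ has $\gamma$-mean zero. Restrict the Dirichlet form to $B\times B$, where $\Lambda\ge c$:
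$$\mathcal E(f)\ge c\Big(\int_Bg^2\,Q(\cdot,B)\,d\gamma-\langle g1_B,Q(g1_B)\rangle_\gamma\Big)\ge c\,\frac{1-\rho}2\int_Bg^2d\gamma.$$
Together with (9) and $\pi\le C\gamma$, this proves
$$\int(f-\bar f)^2S^{-q}d\pi\le C\mathcal E(f).\tag{10}$$
For $L=1$ we have $q=0$, and (10) is a width-uniform spectral gap.

**Upper bound.** For $|f|\le1$ and $r\ge2r_0$, split the integral of $(f-\bar f)^2$ according to whether $S\le r$. By (10) and (4),
$$\operatorname{Var}_\pi f\le C_1r^q\mathcal E(f)+\epsilon_r,\qquad \epsilon_r=Ce^{-cdr^2},$$
with $C_1\ge1$. This is a weak Poincaré inequality in the sense of Röckner and Wang (2001) and Andrieu et al. (2022).

Put $V_t=\operatorname{Var}_\pi(P^tf)$. Since $P^2\preceq P$, we have $V_{t+1}\le V_t-\mathcal E(P^tf)$. Applying the weak inequality to $P^tf$ gives
$$V_{t+1}-\epsilon_r\le\Big(1-\frac1{C_1r^q}\Big)(V_t-\epsilon_r).$$
Hence $V_t\le e^{-t/(C_1r^q)}+\epsilon_r$. The choice $r=2r_0\max\{1,(t/d)^{1/(q+2)}\}$ yields
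$$\|P^tf-\pi(f)\|_{L^2(\pi)}\le C\|f\|_\infty e^{-c\varphi_d(t)}\tag{11}$$
for every bounded $f$. By reversibility, taking $f=d\nu/d\pi$ proves the upper bound.

**Lower bound.** Let $f\ne0$ satisfy $|f|\le1$ and $\pi(f)=0$. Then $(1+f)\pi$ is a probability measure bounded by $2\pi$. Jensen's inequality for the spectral measure of $f$, which is supported on $[0,1]$, gives
$$2\Delta_d(t)\ge\langle f,P^tf\rangle\ge\|f\|_2^2\Big(\frac{\langle f,Pf\rangle}{\|f\|_2^2}\Big)^t.\tag{12}$$

First let $z$ be any coordinate of $\theta$, let $z_0$ be its posterior median, and take $f=\operatorname{sign}(z-z_0)$. The posterior density of $z$ is bounded by (4), so $\pi(fz)=\pi(|z-z_0|)\ge c$. Also $\langle g,Qg\rangle_\gamma\ge\rho\langle g,z\rangle_\gamma^2$ for every $g$. Thus (7) and Cauchy–Schwarz give
$$\langle f,Pf\rangle\ge\frac{\rho Z}{\sup\Lambda}\,\pi(fz)^2\ge c.$$
By (12), $\Delta_d(t)\ge\frac12e^{-Ct}$. This settles the case $L=1$. For $L\ge2$ it settles the range $t\le s_0^{q+2}d$, in which $\varphi_d(t)\ge ct$.

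For larger $t$, put $s=(t/d)^{1/(q+2)}\ge s_0$. Split $A_s$ into two parts of equal posterior mass. Let $f$ equal $1$ on one part, $-1$ on the other, and zero elsewhere. On $A_s$ we have $fPf\ge1-2a\ge1-Cs^{-q}$, which exceeds $1/2$ if $s_0$ is large. By (12) and Lemma A.2,
$$2\Delta_d(t)\ge\exp(-Cds^2-Cts^{-q})=\exp(-2Cd^{1-\alpha}t^\alpha).$$
Since $\alpha<1$, this also excludes a spectral gap. ∎

### A.3 Proof of Theorem 2.2

Here constants may depend on $d$ and $\theta_0$. The density of $Q(\theta,\cdot)$ with respect to $\gamma$ is
$$k(\theta,\theta')=\beta^{-D}\exp\Big(\frac{2\rho\,\theta^\top\theta'-\rho^2|\theta|^2-\rho^2|\theta'|^2}{2\beta^2}\Big).$$
The density of $M(\theta,\cdot)$ with respect to $\pi$ is $Zk(\theta,\theta')/\max\{\Lambda(\theta),\Lambda(\theta')\}$, which is at least $ck(\theta,\theta')$.

Let $a_0=a(\theta_0)>0$, let $\nu=M(\theta_0,\cdot)/a_0$ be the law of the first accepted move, and put $h=d\nu/d\pi$. Then $h$ lies between two constant multiples of $k(\theta_0,\cdot)$. In particular,
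$$ce^{-C|\theta|^2}\le h(\theta)\le C,\qquad \pi(h)=1.\tag{13}$$

**Upper bound.** Conditioning on the first acceptance,
$$P^t(\theta_0,\cdot)=(1-a_0)^t\delta_{\theta_0}+\sum_{j=0}^{t-1}a_0(1-a_0)^j\,\nu P^{t-1-j}.$$
Apply (11) with $f=h$ to the terms with $j<t/2$. The other terms have total mass at most $(1-a_0)^{t/2}$. This gives the upper bound.

**Lower bound, step 1: a rank-one splitting.** For some vector $b$ that does not depend on $v$,
$$k(\theta,\theta_0+v)\,k(\theta_0+v,\theta')=k(\theta,\theta_0)\,k(\theta_0,\theta')\,e^{b^\top v-\rho^2|v|^2/\beta^2}.$$
The average of $e^{b^\top v}$ over the unit ball is at least one. The Lebesgue density of $\pi$ is bounded below on the unit ball around $\theta_0$. Integrating the intermediate state over this ball shows that the density of $M^2$ with respect to $\pi$ is at least $\delta h(\theta)h(\theta')$, for some $\delta>0$. Decrease $\delta$ so that $\delta\|h\|_2^2\le1/2$, and put
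$$N=P^2-\delta\,h\otimes h.$$
Both $R^2$ and $N-R^2$ map nonnegative functions to nonnegative functions. Using (13) and Lemma A.2 with $s=t^{1/(q+2)}$, we obtain for large $t$
$$\langle h,N^th\rangle\ge\int_{A_s}h^2(1-a)^{2t}d\pi\ge e^{-C_2t^\alpha}.\tag{14}$$

**Step 2: $h$ has spectral mass close to one.** For $\eta\in(0,1)$, let $h_1$ be the spectral projection of $h$, under $P$, onto the open interval $(1-\eta,1)$. Put
$$h_0=h-h_1,\qquad N_0=P^2-\delta\,h_0\otimes h_0.$$
Both $N$ and $N_0$ have spectrum in $[-1/2,1]$. The spectral subspace $\mathcal H$ of $P$ for $[0,1-\eta]\cup\{1\}$ contains $h_0$ and is invariant under $N_0$.

Since $M$ has a positive density, only constants are fixed by $P$. Write a unit vector $f\in\mathcal H$ as $\pi(f)+f_\perp$. Then
$$\langle f,(I-N_0)f\rangle\ge\eta\|f_\perp\|_2^2+\delta\langle h_0,f\rangle^2.$$
Since $\pi(h_0)=1$, we have $\pi(f)=\langle h_0,f\rangle-\langle h_0,f_\perp\rangle$, and hence
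$$1\le2\langle h_0,f\rangle^2+(1+2\|h\|_2^2)\|f_\perp\|_2^2.$$
The last two displays show that $N_0$ has norm at most $1-c_1\eta$ on $\mathcal H$, with $c_1\in(0,1/2]$ independent of $\eta$.

Both operators are contractions, so $\|N^t-N_0^t\|_{\rm op}\le t\|N-N_0\|_{\rm op}\le Ct\|h_1\|_2$. It follows that
$$\langle h,N^th\rangle\le\langle h_0,N_0^th_0\rangle+Ct\|h_1\|_2\le Ce^{-c_1\eta t}+Ct\|h_1\|_2.$$
Choose $\eta=2C_2t^{\alpha-1}/c_1$, which is less than $1/2$ for large $t$. Comparison with (14) gives $\|h_1\|_2\ge e^{-Ct^\alpha}$.

**Step 3: total variation.** Since $P\succeq0$, for large $t$,
$$\|h\|_\infty\|\nu P^t-\pi\|_{\rm TV}\ge\langle h-1,P^t(h-1)\rangle\ge(1-\eta)^t\|h_1\|_2^2\ge e^{-Ct^\alpha}.$$
Finally,
$$a_0(\nu P^t-\pi)=(\delta_{\theta_0}P^{t+1}-\pi)-(1-a_0)(\delta_{\theta_0}P^t-\pi).$$
Distance to equilibrium is nonincreasing in $t$, so
$$\|\delta_{\theta_0}P^t-\pi\|_{\rm TV}\ge\tfrac12a_0\|\nu P^t-\pi\|_{\rm TV}.$$
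This proves the lower bound for large $t$. Monotonicity extends it to all $t\ge1$. ∎

### A.4 Proof of Theorem 2.3

Positivity of the biases in layers $2,\dots,L$ was used only in Lemma A.2. It suffices to prove that lemma again, with constants that may depend on $d$. Put $p=n+4q$, so that $d\ge2np$, and keep $\omega$ and $u_j$ as before. Define $\theta^\circ$ by the following normalised parameters, all others being zero:

- For each $j\le n$ and $r\le p$, layer 1 has two identical neurons, labelled $(j,r)$, with weights $\sqrt s\,\omega$ and bias $-\sqrt s\,u_j$.
- For $r\le p$, neuron $r$ of layer 2 gives weights $s$ and $-s$ to the two copies of $(j,r)$, for every $j$. Neuron $p+r$ has the opposite weights.
- For $3\le l\le L$, the leading block of $U_l$ is $sI_{2p}$.

Then $H_L(\theta^\circ)=0$. Let $A_s$ be the Euclidean ball of radius $s^{-L}$ around $\theta^\circ$. On this ball $H_L$ is $Cs^{L-1}$-Lipschitz, so $\Lambda\ge c$. Also $|\theta|\le Cs$ there, and $\pi(A_s)\ge cs^{-LD}e^{-Cs^2}\ge e^{-C's^2}$ for large $s$.

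Consider a proposal from $A_s$ with $|\xi|\le s^{1/8}$. For large $s$, both copies of $(j,r)$ remain active exactly on the inputs $i\ge j$. Define $Y\in\mathbb R^{n\times p}$ as follows. In row $i$ of $\beta(XU_1(\xi)+\mathbf 1v_1(\xi))$, take the difference between the two entries labelled $(j,r)$, and let $Y_{ir}$ be the sum of these differences over $j\le i$.

Under $\gamma$, the columns of $Y$ are independent and identically distributed centred Gaussian vectors. Their covariance is nonsingular, because the first-layer biases contribute a positive multiple of the matrix $(\min\{i,i'\})_{i,i'}$.

On the event $|\xi|\le s^{1/8}$ we have $H_1'=O(\sqrt s)$ and $Y=O(s^{1/8})$. Therefore
$$H_1'U_2'=\rho s[Y,-Y,0]+O(s^{5/8}).$$
By induction, for $2\le l\le L$,
$$H_l'=(\rho s)^{l-1}\big([Y_+,(-Y)_+,0]+O(s^{-3/8})\big).$$
Subtracting the second block of columns from the first recovers $Y$. For large $s$, it follows that $\sigma_{\min}(H_L')\ge cs^{L-1}\sigma_{\min}(Y)$ whenever $\sigma_{\min}(Y)\ge s^{-1/4}$. By (3),
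$$a(\theta)\le\gamma(|\xi|>s^{1/8})+\mathbb P\big(\sigma_{\min}(Y)<s^{-1/4}\big)+Cs^{-q}\,\mathbb E\,\sigma_{\min}(Y)^{-n}.$$

After whitening the columns, each diagonal entry of $(YY^\top)^{-1}$ is the reciprocal of a $\chi^2$ variable with $p-n+1=4q+1$ degrees of freedom. Hence $\mathbb E\,\sigma_{\min}(Y)^{-4q}<\infty$. By Markov's inequality and $n\le4q$, all three terms are $O(s^{-q})$. ∎

### A.5 Proof of Theorem 3.1

**Step 1: reduction to the smallest acceptance probability.** The connection between rejection probabilities and the spectrum of a Metropolis kernel is classical (Atchadé and Perron, 2007). We show that here it determines the gap asymptotically.

By the law of large numbers, $K(\theta)$ converges in $\gamma$-probability to a constant. Thus $\Lambda/Z\to1$ in probability, and this ratio is bounded. Under $\gamma(d\theta)Q(\theta,d\theta')$, both $a(\theta)$ and
$$w(\theta,\theta')=\min\{\Lambda(\theta)/\Lambda(\theta'),\ \Lambda(\theta')/\Lambda(\theta)\}^{1/2}$$
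therefore tend to one in probability.

Multiplication by $\chi=\sqrt{\Lambda/Z}$ is a unitary map from $L^2(\pi)$ to $L^2(\gamma)$. It transforms $P$ into $R+\widetilde M$, where $\widetilde M$ has kernel $w(\theta,\theta')Q(\theta,d\theta')$. In the rest of this step, all operators act on $L^2(\gamma)$. We have
$$1-\operatorname{Gap}(P)=\|R+\widetilde M-\chi\otimes\chi\|_{\rm op},\qquad \|\chi-1\|_2\to0.$$

Gaussian hypercontractivity (Nelson, 1973) states that, in every dimension,
$$\mathbb E|g_1(\theta)g_2(\theta')|\le\|g_1\|_{L^{1+\rho}(\gamma)}\|g_2\|_{L^{1+\rho}(\gamma)}.$$
Apply it to $g_1=g_2=|g|^{2/(1+\rho)}$. Hölder's inequality then gives, for bounded $u$,
$$|\mathbb E\,g(\theta)g(\theta')u(\theta,\theta')|\le\|g\|_2^2\,\|u\|_{2/(1-\rho)}.$$
The choices $u=1-w$ and $u=\sqrt{(1-a(\theta))(1-a(\theta'))}$ yield
$$\|\widetilde M-Q\|_{\rm op}\to0,\qquad \|R^{1/2}QR^{1/2}\|_{\rm op}\to0.$$

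Put $Q_0=Q-1\otimes1$, so that $0\preceq Q_0\preceq Q$ and $\|Q_0\|_{\rm op}=\rho$. Then $1-\operatorname{Gap}(P)=\|R+Q_0\|_{\rm op}+o(1)$. For the row operator $V=(R^{1/2},Q_0^{1/2})$ we have $R+Q_0=VV^*$. The operator $V^*V$ has the same norm. Its diagonal blocks are $R$ and $Q_0$, and its off-diagonal blocks tend to zero in norm. Since $a$ is continuous, $\|R\|_{\rm op}=1-\inf a$. We conclude that
$$\operatorname{Gap}(P)=\min\{1-\rho,\ \inf_\theta a(\theta)\}+o(1).\tag{15}$$

**Step 2: a uniform law of large numbers.** Fix any $\theta$. Let $z_1,\dots,z_d$ be the columns of $f^{(1)}$, and let $\mu$ be their empirical measure. Then $K(\theta)=\mathcal K(\mu)$ and $\bar K:=\mathbb EK(\theta')=\mathcal K(\mu_\beta)$.

Write $\psi(z_j')=m_j+\epsilon_j$, with $m_j=\mathbb E\psi(z_j')$. The $\epsilon_j$ are independent. Since $\psi$ is a bounded perturbation of a Lipschitz function, $\mathbb E|\epsilon_j|^4\le C$ uniformly in $\theta$. Moreover, $\bar K\succeq\sigma^2I$ and $\bar K\succeq\tau^2d^{-1}\sum_jm_jm_j^\top$. The second inequality gives $\sum_j|\bar K^{-1/2}m_j|^2\le nd/\tau^2$. Summing variances,
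$$\mathbb E\|\bar K^{-1/2}K(\theta')\bar K^{-1/2}-I\|^2\le\frac C{d^2}\sum_j\big(1+|\bar K^{-1/2}m_j|^2\big)\le\frac Cd.$$

If $(1-\epsilon)\bar K\preceq K\preceq(1+\epsilon)\bar K$ with $\epsilon\le1/2$, then $|\log F(K)-\log F(\bar K)|\le C\epsilon$. The function $x\mapsto\min\{1,e^x\}$ is bounded and Lipschitz. Hence
$$\sup_\theta\Big|a(\theta)-\min\Big\{1,\frac{F(\mathcal K(\mu_\beta))}{F(\mathcal K(\mu))}\Big\}\Big|\to0.$$
Every empirical measure of $d$ points in the range of $G$ arises from some $\theta$. Every finitely supported measure is approximated by such measures by rounding its weights. Thus $\inf_\theta a\to a_*$, and (15) gives the limit. The limit is positive by Theorem 2.1.

**Step 3: proof of (1).** For large $r$, put $\epsilon=(\tau r)^{-2}$ and
$$\mu=(1-2\epsilon)\delta_0+\epsilon\delta_{ry}+\epsilon\delta_{-ry}.$$
As $r\to\infty$,
$$\mathcal K(\mu)\to A:=K_0+y_+y_+^\top+(-y)_+(-y)_+^\top.$$
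Since $yy^\top\preceq2A$, we have $y^\top A^{-1}y\le2$. Since $A-K_0$ has rank at most two and norm at most $|y|^2$, we have $\det A\le(1+|y|^2/\sigma^2)^2\det K_0$. Therefore
$$F(A)\ge e^{-1}(1+|y|^2/\sigma^2)^{-1}\det(K_0)^{-1/2}.$$

For $g\sim\mathcal N(0,G)$, the odd part of $\psi(\beta g)$ is $\beta g/2$, and it is orthogonal to the even part. The atom at zero thus gives
$$\mathcal K(\mu_\beta)\succeq K_0+\tfrac14(1-2\epsilon)\tau^2\beta^2\lambda I.$$
The matrix $K_0$ has $n-1$ eigenvalues equal to $\sigma^2$, so
$$\limsup_{r\to\infty}F(\mathcal K(\mu_\beta))\le\det(K_0)^{-1/2}\Big(1+\frac{\tau^2\lambda\beta^2}{4\sigma^2}\Big)^{-(n-1)/2}.$$
Dividing by $F(A)$ proves (1). ∎
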